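\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\Next}{\operatorname{Next}}

\begin{document}
\title{The Price of Privacy Stragglers: Optimal Client Selection and a Statistical--Computational Gap in Private Nonconvex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incentive mechanisms for differentially private federated learning usually optimize a convergence bound for one training algorithm, and so cannot certify that their choice of clients is optimal. We determine the best achievable error itself. Consider $N$ clients with smooth nonconvex losses on $\R^d$ and privacy budgets $\epsilon_1\le\dots\le\epsilon_N\le1$. Among all algorithms that make polynomially many oracle queries, even with a trusted server, the optimal gradient norm is
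\[
\min\Big\{1,\ \min_{0\le j<N}\Big[\frac jN+\Big(\frac{\sqrt d}{N\epsilon_{j+1}}\Big)^{2/3}\Big]\Big\}
\]
up to logarithmic factors. This holds for every budget profile and every dimension above a polylogarithmic threshold. It yields an unconditional statistical--computational gap: in polylogarithmic dimension and at constant budgets, exhaustive search achieves error $\tilde O(1/N)$, whereas polynomially many queries achieve only $\tilde\Theta(N^{-2/3})$. It also yields a truthful mechanism, computed by sorting, that is optimal up to logarithmic factors jointly over selection rules, payments and query-efficient training algorithms.
\end{abstract}

\section{Introduction}
In differentially private federated learning (DP-FL), each client grants the server a privacy budget and is paid for it. Clients with very small budgets, called \emph{privacy stragglers} by Xu, Zhang and Huang \cite{jsam}, create a dilemma. Using their data requires more noise. Ignoring it biases the model, because their losses may differ from everyone else's.

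The mechanism JSAM \cite{jsam} resolves this dilemma by minimizing an upper bound on the gradient norm of noisy gradient descent. An upper bound cannot show that another way of using the clients would not do much better. A server could weight clients unequally, consult stragglers only occasionally, or compute without noise and randomize only the final model. Excluding all such strategies requires a lower bound.

\textbf{Question 1}: \textit{For a given profile of privacy budgets, what is the smallest training error that an efficient algorithm can guarantee, and which clients does it need?}

Even for equal budgets $\epsilon$, the published bounds do not match. The best efficient algorithms achieve gradient norm $\tilde O((\sqrt d/(N\epsilon))^{2/3})$ \cite{arora,tran}, and the lower bound is $\Omega(\sqrt d/(N\epsilon))$ \cite{arora}. For $d\ll N\epsilon$, Lowy, Ullman and Wright \cite{luw} improve the upper bound by searching an exponentially large net, which leaves open whether an efficient algorithm can do the same. The economic problem depends on the answer.

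\textbf{Question 2}: \textit{Which truthful mechanism is optimal when the server may also choose the training algorithm and is charged for its actual error?}

\subsection{Contributions}
\begin{itemize}
\item\textit{Optimal error for every budget profile}: Theorem~\ref{thm:rate} answers Question 1 up to logarithmic factors. The lower bound allows a trusted server and unlimited computation between queries. Only the final model must be private.
\item\textit{A lower bound for every small group of clients}: Roughly, error $\alpha$ requires that \emph{every} group of $\alpha N$ clients hold total budget $\sqrt{d/\alpha}$, however generous the other clients are (Theorem~\ref{thm:group}).
\item\textit{A statistical--computational gap}: The exponent $2/3$ remains optimal for query-efficient algorithms in low dimension, where unrestricted algorithms are polynomially better (Proposition~\ref{prop:gap}). In particular, the polynomial improvement of \cite{luw} requires superpolynomially many queries.
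\item\textit{Joint mechanism and algorithm design}: Theorem~\ref{thm:mech} answers Question 2 up to logarithmic factors.
\end{itemize}

\subsection{Related Work}
Table~\ref{tab} compares the closest results.

\begin{table}[h]
\centering
\caption{Gradient norm for smooth nonconvex losses, omitting logarithms}\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Budgets & Upper bound & Queries & Lower bound\\
\midrule
\cite{jsam,xu} & Arbitrary & Bound for noisy gradient descent & Polynomial & None\\
\cite{arora} & Equal & $(\sqrt d/(N\epsilon))^{2/3}$ & Polynomial & $\sqrt d/(N\epsilon)$\\
\cite{luw} & Equal & $d^{2/3}/(N\epsilon)$, for a bounded minimizer & Exponential & $\sqrt d/(N\epsilon)$\\
This paper & Arbitrary & Equation \eqref{eq:R} & Polynomial & Equation \eqref{eq:R}, for polynomially many queries\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Buying Privacy}
Ghosh and Roth \cite{gr} estimate a count by buying equal budgets from all but the most expensive individuals. Our mechanism has the same form, and our contribution is to prove that this form is nearly optimal for nonconvex learning. Fallah et al.\ \cite{fallah} combine minimax bounds for mean estimation with Myerson's virtual costs \cite{myerson}. Chaudhuri and Courtade \cite{cc} study the tradeoff between bias and noise for means and frequencies of worst-case data. We use the payoff model of \cite{jsam}.

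\subsubsection{Private Nonconvex Optimization}
Our upper bound applies the algorithm of Arora et al.\ \cite{arora} to a subset of the clients. They also argue informally that methods which privatize every gradient cannot beat the exponent $2/3$. Menart and Nikolov \cite{mn} prove query lower bounds for optimization with private oracles. Here the oracle is exact and its answers need not be protected.

\subsubsection{Lower Bound Techniques}
We use fingerprinting \cite{buv} with the Beta prior of Steinke and Ullman \cite{su}. Unforgeable tokens were used to prove hardness of private algorithms in \cite{dnrrv}, and chains that must be discovered in order are standard in oracle complexity \cite{carmon}. The idea of removing unwanted stationary points by means of a hard fixed-point problem comes from Fearnley et al.\ \cite{fghs}. Lemma~\ref{lem:tie} is a version of the hidden-path construction of \cite{hpv,rubinstein}, and Lemma~\ref{lem:embed} uses random projection of manifolds \cite{bw}. We prove the versions that we need.

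\section{Preliminary}
\subsection{Federated Learning}
Client $k\in[N]$ holds a loss $f_k:\R^d\to\R$, and the global loss is $F=\frac1N\sum_kf_k$. An instance is \emph{admissible} if each $f_k$ is $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f_k(0)-\inf f_k\le1$. The losses need not resemble each other. We write $|\cdot|$ for the Euclidean norm. An algorithm $\mathcal A$ with output $\hat w$ has error
\[
\err(\mathcal A)=\sup_{\text{admissible instances}}\E|\nabla F(\hat w)|.
\]

\subsection{Differential Privacy}
\begin{definition}[Heterogeneous privacy]
An algorithm is $(\beps,\delta)$-private if, for every $k$ and every two admissible instances that differ only in $f_k$, its outputs satisfy $\Pr[\hat w\in E]\le e^{\epsilon_k}\Pr[\hat w'\in E]+\delta$ for all measurable $E$.
\end{definition}
If clients hold equally many records and budgets protect single records, our results on error apply with each record treated as a client.

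\subsection{Query-Efficient Private Training}
A \emph{$Q$-query algorithm} adaptively chooses at most $Q$ pairs $(k,w)$ and receives $f_k(w)$ and $\nabla f_k(w)$ exactly. Our lower bound also holds if it receives all higher derivatives. Throughout, $\ell=\ln(dNQ)$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\begin{assumption}\label{ass:size}
Budgets lie in $[0,1]$, $0<\delta\le1/N$, $\min\{d,N\}\ge\ell^5$, and $\ell$ exceeds a sufficiently large absolute constant.
\end{assumption}

We make this assumption everywhere. The next lemma is the guarantee for Private SpiderBoost in our normalization. It is trivial when $n\epsilon<\sqrt d$.

\begin{lemma}[\cite{arora}]\label{lem:spider}
For $n$ clients with a common budget $\epsilon\le1$, there is a private algorithm with $\tilde O(n^2)$ queries and error $O\big((\sqrt{d\ln(1/\delta)}/(n\epsilon))^{2/3}\big)$.
\end{lemma}

\section{System Model}
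\subsection{Client Payoff}
Client $k$ has a private sensitivity $c_k$, receives a payment $\pi_k$, and has utility $\pi_k-c_k\epsilon_k$. As in \cite{jsam}, privacy protects the losses, while the reported sensitivities may be used freely.

\begin{assumption}[Regularity]\label{ass:reg}
The sensitivities are independent. Each $c_k$ has a distribution function $P_k$ with positive density on $[0,\bar c_k]$, and the virtual cost $v_k=c_k+P_k(c_k)/P_k'(c_k)$ is strictly increasing in $c_k$.
\end{assumption}

\subsection{Server Payoff}
The server assigns weight $\eta>0$ to training error.

\begin{problem}\label{prob}
As functions of the reports $\boldsymbol c$, choose budgets $\beps$, payments $\boldsymbol\pi$, and an $(\beps,\delta)$-private $Q$-query algorithm $\mathcal A_{\boldsymbol c}$ to minimize
\[
\E\Big[\eta\err(\mathcal A_{\boldsymbol c})+\sum_k\pi_k\Big],
\]
subject to Bayesian incentive compatibility (IC) and interim individual rationality (IR).
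\end{problem}

\section{Optimal Client Selection and Privacy Compensation}\label{sec:main}
We first characterize the optimal error and then solve Problem~\ref{prob}. The results of this section are proved in Appendix~\ref{app:main}.

\subsection{Characterization of the Optimal Error}
Sort the budgets as $\epsilon_1\le\dots\le\epsilon_N$ and, with the convention $1/0=\infty$, define
\begin{equation}\label{eq:R}
R(\beps)=\min\Big\{1,\ \min_{0\le j<N}\Big[\frac jN+\Big(\frac{\sqrt d}{N\epsilon_{j+1}}\Big)^{2/3}\Big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:rate}
Every $(\beps,\delta)$-private $Q$-query algorithm has error at least $R(\beps)/\ell^7$. Some $(\beps,\delta)$-private algorithm with $\tilde O(N^2)$ queries has error $O(R(\beps)\ln^{1/3}(1/\delta))$.
\end{theorem}

Up to logarithmic factors, the theorem has three consequences.
\begin{itemize}
\item One threshold suffices. The server excludes the $j$ smallest budgets and treats all remaining clients equally.
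\item One quantile decides feasibility. Error $\alpha$ is achievable exactly when all but an $\alpha$ fraction of the budgets are at least $\sqrt d/(N\alpha^{3/2})$.
\item For equal budgets, Private SpiderBoost is optimal among polynomial-query algorithms, in both low and high dimension.
\end{itemize}

\subsection{A Statistical--Computational Gap}
\begin{proposition}\label{prop:gap}
Let all budgets equal $\epsilon$. Without a limit on queries, error $O(d\ln N/(N\epsilon))$ is achievable. With $Q$ queries, the error is $\Omega(\ell^{-7}\min\{1,(\sqrt d/(N\epsilon))^{2/3}\})$, even on instances that have a global minimizer within distance $11$ of the origin.
\end{proposition}

The first statement is a direct use of the exponential mechanism \cite{mt}. For $\epsilon=1$ and $d=\lceil\ln^{11}N\rceil$, it gives error $\tilde O(1/N)$, while even $N^{\ln N}$ queries give only $\tilde\Theta(N^{-2/3})$. Thus Theorem~\ref{thm:rate} would be false without the limit on queries. The condition on the minimizer is the setting of \cite{luw}.

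\subsection{The Mechanism}
Let $\mathcal J=\{N\}\cup\{j\in[N]:j\ge(dN)^{1/3}\}$ and $\bar\epsilon_j=\sqrt{dN}/j^{3/2}$. Sort the reported virtual costs as $v_{(1)}\le\dots\le v_{(N)}$, and choose $j\in\mathcal J$ to minimize
\begin{equation}\label{eq:mech}
\eta\,\frac jN+\bar\epsilon_j\sum_{i=1}^{N-j}v_{(i)},
\end{equation}
breaking ties by a fixed rule. Buy budget $\bar\epsilon_j$ from the first $N-j$ clients and nothing from the others. Train on the selected clients by Lemma~\ref{lem:spider}, or output $0$ if there are none. Pay
\[
\pi_k=c_k\epsilon_k(\boldsymbol c)+\int_{c_k}^{\bar c_k}\epsilon_k(z,\boldsymbol c_{-k})\,dz.
\]

\begin{theorem}\label{thm:mech}
Under Assumption~\ref{ass:reg}, this mechanism is truthful in dominant strategies and ex post IR. Its expected cost is at most $O(\ell^7\ln^{1/3}(1/\delta))$ times the optimum of Problem~\ref{prob}.
\end{theorem}

\section{Proving the Lower Bound}\label{sec:lower}
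All lower bounds in Section~\ref{sec:main} follow from one statement, proved in Appendix~\ref{app:group}.

\begin{theorem}\label{thm:group}
Let $I$ be any nonempty set of clients with $\beta:=|I|/N\le\ell^{-3}$. If $\sum_{k\in I}\epsilon_k\le\ell^{-2}\sqrt{d/\beta}$, then every $(\beps,\delta)$-private $Q$-query algorithm has error $\Omega(\beta/\ell^3)$.
\end{theorem}

\subsection{Outline of the Construction}
Fix
\[
\alpha=\beta/\ell^3,\qquad T=\lfloor1/\beta\rfloor,\qquad D=\lfloor d/\ell^3\rfloor,\qquad r=10^{-4}.
\]
The clients in $I$ hold samples for $T$ mean estimation problems, each of dimension $D$. Solving a constant fraction of them privately requires total budget $\Omega(\sqrt{TD})$. The difficulty is that a model in $\R^d$ has no room for all these estimates.

We therefore replace the sequence of estimates by a short random \emph{key}. Every loss recognizes valid keys and rewards longer sequences. Only a client in $I$ reveals the next key, and only when shown an estimate close to its own sample. Each key secretly records one linear function of the estimates that produced it. The algorithm cannot learn which function, so its whole sequence must withstand a fingerprinting test.

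To turn this discrete process into smooth losses with no other accessible stationary points, we pass through a continuous program.

\subsection{From Programs to Smooth Losses}
Fix a smooth nondecreasing function $\psi$ on $[0,\infty)$ that vanishes on $[0,r]$, satisfies $\psi(2r)\ge1$, is convex on $[0,2]$, and is constant on $[3,\infty)$. From now on, a bar over a function denotes its average over all $N$ clients.

\begin{definition}[Program]
An $S$-step program on $\cZ=[-1,1]^m$ has an initial state $z_0$ and updates $\Psi_s:\cZ\times\cZ\to\cZ$ for $1\le s\le S$. Client $k$ has weights $\omega_{s,k}:\cZ\to[0,1]$, targets $q_{s,k}$ mapping $\cZ$ into the unit ball of $\R^m$, and potentials $V_{0,k},\dots,V_{S,k}:\cZ\to\R$. Weights vanish for $k\notin I$, potentials are $O(1)$ in absolute value, and all maps are $e^{O(\ell)}$-Lipschitz.

The program is \emph{sound} if $\bar V_0(z_0)=-2$, every $\bar V_s\le-1$, and for each $s$ the targets $q_{s,k}$, $k\in I$, stay within distance $r$ of one continuous map into the unit ball.

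A state $z$ is \emph{stuck} if, for some $s$ and some input $y\in\cZ$,
\begin{equation}\label{eq:stuck}
\bar V_s(\Psi_s(z,y))>\bar V_{s-1}(z)+\frac1N\sum_k\omega_{s,k}(z)\,\psi(|y-q_{s,k}(z)|).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:compile}
Let $S\le2/\beta$, $m=O(d/\ell^2)$ and $\mu=e^{-O(\ell)}$. A program determines $C^\infty$ losses $f_1,\dots,f_N$ on $\R^d$ with the following properties. Here each $w\in\R^d$ decodes to two pairs $(z,y)\in\cZ^2$, by a rule that does not depend on the program's maps.
\begin{enumerate}
\item[(a)] For an absolute constant $C_0$, the losses $f_k/C_0$ are admissible. Each $f_k$ depends only on $z_0$, the updates, and client $k$'s own maps.
\item[(b)] Near $w$, the loss $f_k$ depends on those maps only within the balls of radius $\mu$ around the decoded pairs. It depends on $q_{s,k}$ in such a ball only if $\omega_{s,k}$ is nonzero somewhere in that ball.
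\item[(c)] If the program is sound and $|\nabla F(w)|\le\alpha$, then one of the decoded states $z$ is stuck or satisfies $\bar V_S(z)\le-2+O(1/\ell)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:compile}.

\subsection{Breaking Ties}
A continuous program cannot always choose among discrete keys, so stuck states must be allowed. We make them hard to find. For a vector $u$ with $m'$ coordinates, write $\|u\|=|u|/\sqrt{m'}$.

\begin{lemma}\label{lem:tie}
For $G\ge\ell^2$ there is a random $O(1)$-Lipschitz map $g:[-2,2]^G\to[-1,1]^G$ with the following property. Suppose a procedure with independent randomness adaptively picks at most $e^\ell$ points, and sees $g$ within $\|\cdot\|$-distance $1/20$ of each. With probability at least $1-e^{-\ell}$, every picked point $\xi$ satisfies $\|\xi-g(\xi)\|\ge1/20$.
\end{lemma}
Appendix~\ref{app:tie} proves this lemma, and Appendix~\ref{app:program} uses it to build the program.

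\section{Conclusion}
For query-efficient nonconvex learning, the cost of privacy stragglers is given by \eqref{eq:R} up to logarithmic factors. This identifies a nearly optimal selection rule, training algorithm and compensation mechanism, and it separates efficient from unrestricted private optimization.

Two questions are not settled here. The first is the optimal rate when queries are unlimited. The second is the optimal error for arbitrary budgets without a trusted server, which is the trust model of \cite{jsam}. Our lower bound applies in that model, but our matching algorithm does not.

\appendices
\section{Proof of Lemma~\ref{lem:compile}}\label{app:compile}
Call a smooth map \emph{tame} if its first two derivatives have operator norm $O(1)$ and, when it takes values in a vector space, its values have norm $O(1)$. Sums, products and compositions of a bounded number of tame maps are tame.

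\subsection{Embedding a Large Torus}
\begin{lemma}\label{lem:embed}
Let $\mathcal M$ be a flat product of $n$ circles with radii in $[1,\Lambda]$. For $d'\ge Cn\ln(2n\Lambda)$, with $C$ an absolute constant, there is a tame embedding $\Phi:\mathcal M\to\R^{d'}$. Its nearest-point map $\Pi$, with values in $\mathcal M$, is well defined and tame within an absolute distance $r_0>0$ of $\Phi(\mathcal M)$.
\end{lemma}
\begin{proof}
Embed $\mathcal M$ in $\R^{2n}$ as a product of round circles. Compose with the Hilbert-space feature map of the kernel $e^{-|a-a'|^2/2}$, and call the result $\Phi^*$. Both maps preserve the lengths of tangent vectors and have derivatives of orders one to four bounded by absolute constants. Moreover $|\Phi^*|=1$ and
\[
|\Phi^*(u)-\Phi^*(u')|=\Omega(\min\{1,\dist(u,u')\}).
\]

Let $\mathcal K$ consist of all differences $\Phi^*(u)-\Phi^*(u')$ and all derivatives $\mathrm D^j\Phi^*(u)[v,\dots,v]$ with $0\le j\le3$ and $|v|=1$. This compact set has radius $O(1)$ and, for $\zeta\le1$, a $\zeta$-net of size $(2n\Lambda/\zeta)^{O(n)}$. By Dudley's inequality, its Gaussian complexity is $O(\sqrt{n\ln(2n\Lambda)})$.

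The matrix deviation inequality \cite[Thm.~9.1.1]{vershynin} states that, for a matrix $P$ with $d'$ rows and independent $\mathcal N(0,1/d')$ entries, $\E\sup_{x\in\mathcal K}\big||Px|-|x|\big|$ is at most $O(1/\sqrt{d'})$ times this complexity. We apply it after projecting onto a finite-dimensional subspace that approximates $\mathcal K$. For any fixed $\zeta\in(0,1/2]$, a large enough $C$ thus gives a linear map $P$ that preserves all norms in $\mathcal K$ up to additive error $\zeta$. Set $\Phi=P\Phi^*$.

By polarization, the derivatives of $\Phi$ up to order three are $O(1)$, independently of $\zeta$. Also $|\mathrm D\Phi\,v|\ge|v|/2$. Taylor's formula gives $|\Phi(u)-\Phi(u')|\ge\dist(u,u')/4$ up to some absolute distance. Choosing $\zeta$ small handles larger distances, so $|\Phi(u)-\Phi(u')|=\Omega(\min\{1,\dist(u,u')\})$.

If $|A-\Phi(u_0)|<r_0$, all minimizers of $\frac12|A-\Phi(u)|^2$ therefore lie in a ball of radius $O(r_0)$ around $u_0$. On this ball the Hessian is at least $1/4-O(r_0)\ge1/8$ for small $r_0$. The minimizer is unique, and the implicit function theorem bounds its first two derivatives in $A$ using the first three derivatives of $\Phi$.
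\end{proof}

\subsection{Smoothing the Program}
Let $\mathbb T=(\R/2\pi\mathbb Z)^m$. Fix a coordinatewise $1$-Lipschitz retraction $P:\mathbb T\to\cZ$. Compose every map of the program with $P$, and convolve with a smooth product kernel supported in a ball of radius $\mu'\le\mu/2$. Mark the smoothed maps with tildes, and put
\[
W_{s,k}(z,y)=\tilde V_{s-1,k}(z)+\tilde\omega_{s,k}(z)\,\psi\big(\dist(y,\tilde q_{s,k}(z))\big),\qquad z,y\in\mathbb T.
\]
This function is smooth because $\psi$ is constant near $0$ and beyond $3<\pi$.

Take $\mu'=e^{-O(\ell)}$ small enough that the total smoothing error in \eqref{eq:stuck}, and in each potential, is at most $\alpha$. Since $|P(y)-q|\le\dist(y,q)$ for $q\in\cZ$, we obtain
\begin{equation}\label{eq:descent}
\frac1N\sum_k\tilde V_{s,k}(\tilde\Psi_s(z,y))\le\bar W_s(z,y)+\alpha\qquad\text{unless $P(z)$ is stuck.}
\end{equation}
For some $\Lambda=e^{O(\ell)}$, the smoothed maps have first derivatives at most $\Lambda$ and second derivatives at most $\Lambda^2$.

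Let $j^*=\lceil\log_2(\Lambda^2/\alpha)\rceil=O(\ell)$. For $0\le j\le j^*$, let $\mathcal M_j$ be $\mathbb T\times\mathbb T$ with distances in $z$ multiplied by $2^j\Lambda/\alpha$ and distances in $y$ multiplied by $2^j$. These scales give the following properties.
\begin{itemize}
\item Each $W_{s,k}$ and $\tilde V_{s,k}$ is tame on every $\mathcal M_j$.
\item Their averages over clients have gradient $O(\beta)$. Indeed, the derivative in $z$ is $O(\alpha)$, and only clients in $I$ contribute to the derivative in $y$.
\item For a sound program, these averages are at most $-1+O(\beta)\le0$.
\item The identity $\mathcal M_j\to\mathcal M_{j+1}$ is tame, and so is $(z,y)\mapsto(\tilde\Psi_s(z,y),0)$ from $\mathcal M_{j^*}$ to $\mathcal M_0$.
\end{itemize}
Lemma~\ref{lem:embed} gives $\Phi_j,\Pi_j$ in a common dimension $d'=O(m\ell)=O(d/\ell)$. Using smooth functions of $|A-\Phi_j(\Pi_j(A))|^2$, choose tame cutoffs $\chi_j,\chi_j^+:\R^{d'}\to[0,1]$ supported inside the domain of $\Pi_j$. We require $\chi_j=1$ near $\Phi_j(\mathcal M_j)$ and $\chi_j^+=1$ on the support of $\chi_j$. Products with cutoffs are extended by zero.

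\subsection{Building the Losses}
The model consists of a clock $\tau\in\R$ and registers $A,B\in\R^{d'}$ and $Y\in\R^m$. These fit in $\R^d$, and the remaining coordinates are unused. With $\rho(x)=\sqrt{1+|x|^2}-1$, set
\begin{equation}\label{eq:loss}
f_k=E_k(\tau,A,B,Y)-\gamma\tau+2\alpha\big(\rho(A)+\rho(B)+\rho(Y)\big),\qquad0\le\tau\le\tau^*.
\end{equation}
We define $E_k$ on consecutive clock intervals, measuring $\tau$ from the start of each interval, and choose $\gamma$ at the end. Call a point \emph{balanced} if the partial gradients of $F$ in $A$, $B$ and $Y$ each have norm at most $\alpha$. For sound programs we will show that
\begin{equation}\label{eq:goal}
\partial_\tau\bar E\le O(\alpha)
\end{equation}
at every balanced point, apart from the exceptions in part (c). Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\emph{Tightening.} Suppose that $E_k$ does not currently depend on a register $X$. We can add tame terms whose average has the form
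\[
H(X)=\sum_kc_k\varphi(|X-q_k|),\qquad c_k\ge0,\quad|q_k|\le1,
\]
where $\varphi\ge0$ is nondecreasing and convex on $[0,2]$, and $H$ vanishes at some point $q$ of the unit ball. The coefficients and centers may depend on the other registers.

Multiply the new terms by $\nu(\tau)=\alpha\big((1+1/\alpha)^{\theta(\tau/\ell)}-1\big)$, which rises from $0$ to $1$ in time $\ell$. Since $\ln(1/\alpha)=O(\ell)$, the function $\nu$ is tame and $\nu'=O(\nu+\alpha)$.

If $|X|\ge1$, then $\langle\nabla H,X\rangle\ge0$, while the radial derivative of $2\alpha\rho$ exceeds $\alpha$. Hence a balanced point has $|X|<1$, and also $\nu|\nabla H|\le3\alpha$. Convexity on the unit ball gives $\nu H\le\nu\langle\nabla H,X-q\rangle\le6\alpha$. Thus $\partial_\tau\bar E=\nu'H=O(\alpha)$.

\emph{Copying.} Suppose that currently $E_k=U_k(A,Y)$. Given a tame map $M(A,Y)\in\R^{d'}$, common to all clients, we can pass to tame functions $U_k'(B)$. Let $\sigma$ be smooth, radial and nondecreasing in the radius, with $\sigma(x)=K|x|^2$ for $|x|\le2$ and $\sigma$ constant for $|x|\ge3$. Here $K$ is a large absolute constant. We use three intervals.
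\begin{enumerate}
\item Tighten the term $\sigma(B)$.
\item For one unit of time, set $E_k=U_k+\sigma(B-\theta M)$. At a balanced point $|\nabla\sigma|\le3\alpha$, so $\partial_\tau\bar E=-\theta'\langle\nabla\sigma,M\rangle=O(\alpha)$.
\item For one unit of time, set $E_k=(1-\theta)(U_k+\sigma(B-M))+\theta U_k'(B)$.
\end{enumerate}
For large $K$ we have $\bar U'(B)\le\bar U'(M)+|\nabla\bar U'(M)|^2+\sigma(B-M)$. This follows from Taylor's formula when $|B-M|\le2$ and from boundedness otherwise. Therefore \eqref{eq:goal} holds in the third interval if either
\begin{equation}\label{eq:copy}
\bar U(A,Y)=0\ge\sup\bar U'\qquad\text{or}\qquad\bar U'(M)+|\nabla\bar U'(M)|^2\le\bar U(A,Y)+O(\alpha).
\end{equation}
After each copy, $A$ and $B$ exchange names.

\emph{The schedule.} For a function $W$ on $\mathcal M_j$, write $[W]_j=\chi_j\cdot(W\circ\Pi_j)$. Start with $E_k=-2$ and copy to $[\tilde V_{0,k}]_0$ using $M=\Phi_0(z_0,0)$. Then, for $s=1,\dots,S$, do the following.
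\begin{enumerate}
\item With $z$ the first component of $\Pi_0(A)$, tighten $\chi_0(A)\tilde\omega_{s,k}(z)\psi(|Y-\tilde q_{s,k}(z)|)$ in the register $Y$. Soundness provides the common zero, since smoothing preserves the distance bound $r$.
\item Copy to $[W_{s,k}]_0$ using $M=\chi_0^+(A)\Phi_0(z,Y\bmod2\pi)$.
\item For $j=0,\dots,j^*-1$, copy to $[W_{s,k}]_{j+1}$ using $M=\chi_j^+(A)\Phi_{j+1}(\Pi_j(A))$.
\item Copy to $[\tilde V_{s,k}]_0$ using $M=\chi_{j^*}^+(A)\Phi_0(\tilde\Psi_s(\Pi_{j^*}(A)),0)$.
\end{enumerate}

We check \eqref{eq:copy}. If the current cutoff $\chi_j(A)$ vanishes, the first alternative holds. Otherwise $M$ lies on the next embedded torus, so $|\nabla\bar U'(M)|^2=O(\beta^2)=O(\alpha)$. The averaged potentials are nonpositive, so multiplying them by a cutoff can only increase them. In items 2 and 3 this gives $\bar U'(M)\le\bar U$, where item 2 also uses $\dist(Y\bmod2\pi,q)\le|Y-q|$. In item 4, inequality \eqref{eq:descent} gives $\bar U'(M)\le\bar U+\alpha$ unless the state is stuck. The initial copy satisfies the second alternative because $\bar V_0(z_0)=-2$.

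In one last unit interval, set
\[
E_k=(1-\theta)[\tilde V_{S,k}]_0(A)+\theta\,(-2+\gamma\tau^*).
\]
The total duration is $\tau^*=O(S\ell^2)$. Let $C_1$ be the constant in \eqref{eq:goal} and take $\gamma=(C_1+2)\alpha$, so that $\gamma\tau^*=O(1/\ell)$. In the last interval, $\partial_\tau\bar E\le0$ unless the average of $[\tilde V_{S,k}]_0(A)$ is below $-2+\gamma\tau^*$. In that case $\chi_0(A)>0$ and $\bar V_S(P(z))\le-2+O(1/\ell)$.

The function $E_k-\gamma\tau$ equals $-2$ at both ends of $[0,\tau^*]$, and all its derivatives agree there. So \eqref{eq:loss} extends smoothly and periodically to $\tau\in\R$. It is a tame function plus nonnegative terms with bounded first and second derivatives, which proves (a).

Decode each of $A$ and $B$ by applying its current map $\Pi_j$ and then $P$ to both components. Use a fixed default pair where this is undefined. Part (b) follows from the support of the smoothing kernel. Finally, apart from the stated exceptions, every balanced point has $\partial_\tau F\le-2\alpha$. This proves (c).\qed

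\section{Proof of Lemma~\ref{lem:tie}}\label{app:tie}
In this proof inner products are divided by $G$, and $a=1/20$. Let $B=5\lceil e^\ell\rceil+5$, and draw $e_0,\dots,e_B$ independently and uniformly from $\{\pm1\}^G$. Except with probability $B^2e^{-\Omega(G)}$, we have $|\langle e_i,e_j\rangle|\le0.01$ for all $i\ne j$. If this fails, set $g=0$.

Let $\Gamma$ be the piecewise linear path with $\Gamma(i)=e_i$, constant outside $[0,B]$. Then $0.49\le\|\Gamma(s)\|^2\le1$. If $s,s'\in[0,B]$ differ by at least $1$, then $\Gamma(s)-\Gamma(s')$ combines at most four vertices, with squared coefficients summing to at least $1/2$. Consequently
\begin{equation}\label{eq:sep}
\|\Gamma(s)-\Gamma(s')\|\ge\sqrt{0.97/2}>8a.
\end{equation}

Let $\Delta(\xi)=\min_s\|\xi-\Gamma(s)\|$, attained at $s_0\in[0,B]$. When $\Delta\le3a$, let $s(\xi)$ be the average of $s\in[0,B]$ with weight $(4a-\|\xi-\Gamma(s)\|)_+$. By \eqref{eq:sep}, this weight is supported at distance less than $1$ from $s_0$. Its integral is $\Omega(1)$, since $\Gamma$ is $2$-Lipschitz. Hence $|s(\xi)-s_0|<1$, and $s(\xi)$ is locally $O(1)$-Lipschitz.

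Let $h(\Delta)$ fall linearly from $4$ to $-4$ on $[a,2a]$, and let $b(\Delta)$ fall linearly from $1$ to $0$ on $[2a,3a]$. Both are constant outside these intervals. Define
\[
g(\xi)=b(\Delta)\,\Gamma\big(s(\xi)+h(\Delta)\big)+(1-b(\Delta))\,e_0.
\]
This map is $O(1)$-Lipschitz. We claim that $\|\xi-g(\xi)\|\ge a$ unless $\Delta\le a$ and $s_0>B-1$.
\begin{itemize}
\item If $\Delta\le a$ and $s_0\le B-1$, then $g(\xi)$ lies on the path at least one unit beyond $s_0$. The claim follows from \eqref{eq:sep}.
\item If $a\le\Delta\le2a$ or $\Delta\ge3a$, then $g(\xi)$ lies on the path, so $\|\xi-g(\xi)\|\ge\Delta\ge a$. The same holds if $2a<\Delta<3a$ and $s(\xi)\le4$, because then $g(\xi)=e_0$.
\item If $2a<\Delta<3a$ and $s(\xi)>4$, then $g(\xi)$ is a convex combination of vertices with index below $s_0-2$. Thus $\langle\Gamma(s_0)-g(\xi),\Gamma(s_0)\rangle\ge0.48$, and $\|\xi-g(\xi)\|\ge0.48-3a\ge a$.
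\end{itemize}

Now answer the $i$th pick $\xi_i$ using only $e_0,\dots,e_{5i}$, by restricting the parameters in $\Delta$ and $s(\cdot)$ to $[0,5i-4]$. In this modified run, $\xi_i$ is independent of the vertices with index above $5i-5$. By Hoeffding's inequality, all the corresponding inner products are at most $0.01$, except with total probability $B^2e^{-\Omega(G)}$. On that event, $\|\xi_i-\Gamma(s)\|\ge0.48>5a$ for all $s\ge5i-4$. The modified answers are then the true ones, and no pick is near the last segment. Since $G\ge\ell^2$, the total failure probability is below $e^{-\ell}$.\qed

\section{The Hard Program}\label{app:program}
Let $G=9600D$, $J=2G-1$ and $\lambda=\lceil C\ell\rceil$, where $C$ is a large absolute constant. Write $\cl(a)=\min\{1,\max\{0,a\}\}$. Fix a map $g$ from Lemma~\ref{lem:tie}.

Each client $k\in I$ has a sample $x_k\in\{\pm1\}^{T\times D}$ with rows $x_{k,t}$. The samples are \emph{clustered} around $p\in[-1,1]^{T\times D}$ if $\|x_{k,t}-p_t\|\le r$ for all $k,t$. We also fix a hidden test matrix $x^*\in\{\pm1\}^{T\times D}$.

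\subsection{Keys}
A \emph{node} is an integer tuple $(t,l,i,Z)$ with $1\le l\le t\le T$, $1\le i\le\lceil e^{5\ell}\rceil$ and $|Z|\le tD$, or the root $(0,0,1,0)$. Its entries are its \emph{stamp}, \emph{level}, \emph{index} and \emph{tag}. There are $e^{O(\ell)}$ nodes.

Give each node an independent uniform key in $\{\pm1\}^\lambda$. For large $C$, all keys are at mutual $\|\cdot\|$-distance at least $1$, except with probability $e^{-3\ell}$. We assume this separation and identify keys with nodes. If it fails, we use zero losses.

For a key $\kappa=(t',l,i,Z)$, a round $t>t'$ and an estimate $h\in\{\pm1\}^D$, define
\[
\Next(\kappa,t,h)=\big(t,\ l+1,\ i',\ Z+\langle x^*_t,h\rangle\big).
\]
The index $i'$ is drawn uniformly and independently, once for each triple $(\kappa,t,h)$.

A state is $z=(u_1,\dots,u_J,\hat x)$, with \emph{slots} $u_j\in[-1,1]^\lambda$ and a guess $\hat x\in[-1,1]^D$. Thus $m=J\lambda+D=O(d/\ell^2)$. An extra constant slot $u_0$ holds the root key. Define
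\begin{align*}
\score_t(u)&=\max\Big\{-1,\ \max_{\operatorname{stamp}(\kappa)\le t}\big(\operatorname{level}(\kappa)-10(T+1)(\|u-\kappa\|-\tfrac1{10})_+\big)\Big\},\\
L_t(z)&=\max_{0\le j\le J}\score_t(u_j)\in[0,t].
\end{align*}
A slot within $1/10$ of an eligible key scores that key's level. A slot with score above $-1$ lies within $1/5$ of a unique eligible key, whose level is at least the score.

\subsection{Selecting Keys Continuously}
Fix a round $t$ and write $L=L_{t-1}(z)$. Give slot $j$ the weight $a_j=\cl\big(1-4(L-\score_{t-1}(u_j))\big)$. The largest weight is $1$. Every slot of positive weight determines a key of level above $L-1/4$.

For $0\le i<G$, set
\begin{gather*}
\xi_i=2(a_{2i}-a_{2i+1}),\qquad\Delta=\xi-g(\xi),\\
a'_{2i}=a_{2i}\cl(1+40\Delta_i),\qquad a'_{2i+1}=a_{2i+1}\cl(1-40\Delta_i).
\end{gather*}
We always have $\sum_ja_j'\ge1/2$. To see this, suppose $a_{2i}=1$. If $\Delta_i\ge0$, then $a'_{2i}=1$. Otherwise $\xi_i<1$, so $a'_{2i+1}=a_{2i+1}>1/2$. The case $a_{2i+1}=1$ is symmetric.

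Call $z$ \emph{tied} in round $t$ if $\|\Delta\|<1/20$. If $z$ is not tied, then, since $|\Delta_i|\le3$, at least $G/4800=2D$ coordinates have $|\Delta_i|\ge1/40$. So at least $2D$ of the weights $a_j'$ vanish.

Divide $[0,1]$ into consecutive intervals with lengths proportional to $a_0',\dots,a_J'$. The \emph{breakpoints} are the endpoints of these intervals and the $D$ numbers $2\hat x_i$. For $1\le j\le J$, define a pointer and its strength by
\[
\zeta_j=(j-\tfrac12)/J,\qquad b_j=\cl\big(8J\dist(\zeta_j,\text{breakpoints})-1\big).
\]
When $b_j>0$, let $\kappa_j$ be the key of the slot whose interval contains $\zeta_j$. Let $h^{(j)}$ have coordinates $\operatorname{sign}(2\hat x_i-\zeta_j)$. Put
\[
u_j^{\rm old}=b_j\kappa_j,\qquad u_j^{\rm new}=b_j\Next(\kappa_j,t,h^{(j)}),
\]
and set both to zero when $b_j=0$. We need three facts.
\begin{enumerate}
\item If $z$ is not tied, at least $D$ pointers have $b_j=1$. Indeed, at most $J+1-2D$ intervals have positive length, so at most $J-D$ distinct breakpoints lie in $(0,1)$. Each weakens at most one pointer, and the other breakpoints weaken none.
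\item The maps $u_j^{\rm old}$ and $u_j^{\rm new}$ are $e^{O(\ell)}$-Lipschitz. The breakpoints and $b_j$ have this property, and $\kappa_j$ and $h^{(j)}$ are constant along any segment on which $b_j>0$.
\item For every sign vector $x$, we have $\|h^{(j)}-x\|\le4\|\hat x-x\|$. A disagreement in coordinate $i$ forces $|\hat x_i-x_i|\ge1/2$.
\end{enumerate}

\subsection{Updates and Potentials}
The program has $S=2T$ steps and $z_0=0$. Its even potentials are the same for every client:
\[
V_{2t,k}(z)=-2+\beta\big(t/2-L_t(z)\big).
\]
Targets below are padded with zeros to length $m$.

\emph{Step $2t-1$ reads a guess.} Client $k\in I$ has weight $1$ and target $x_{k,t}/\sqrt D$. The update keeps the slots and sets $\hat x$ to the first $D$ coordinates of $\sqrt D\,y$, truncated to $[-1,1]$. The next potential is
\[
V_{2t-1,k}(z)=V_{2t-2,k}(z)+\mathbf1_{k\in I}\,\psi(\|\hat x-x_{k,t}\|).
\]

\emph{Step $2t$ reads new keys.} Client $k\in I$ has weight $\cl(3-\|\hat x-x_{k,t}\|/r)$ and target
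\[
q=(u_1^{\rm new},\dots,u_J^{\rm new})/\sqrt{J\lambda}.
\]
Split the first $J\lambda$ coordinates of $\sqrt{J\lambda}\,y$, truncated to $[-1,1]$, into candidate slots $\hat u_1,\dots,\hat u_J$. Set
\begin{gather*}
\phi_j=\cl\big(2+4(\min\{\score_t(u_j^{\rm old}),\score_t(\hat u_j)\}-L)\big),\\
\phi=\cl\Big(\sum_j\phi_j-1\Big),\qquad\theta_j=\cl(J\phi-j+1).
\end{gather*}
The update replaces slot $j$ by $(1-\theta_j)u_j^{\rm old}+\theta_j\hat u_j$ and resets $\hat x$ to zero. It does not use $\Next$.

\begin{lemma}\label{lem:program}
For clustered samples the program is sound. Every stuck state is tied in some round.
\end{lemma}
\begin{proof}
We have $L_0=0$ and $\bar V_s\le-3/2+O(\beta)$. At odd steps the targets lie within $r$ of $p_t/\sqrt D$, and at even steps they coincide. This proves soundness.

Inequality \eqref{eq:stuck} never holds at an odd step, because truncation does not increase the distance to $x_{k,t}$. Consider step $2t$ at a state that is not tied in round $t$, and let $z'$ be the updated state.

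First, $L_t(z')\ge L-1/2$ for every input. If $\phi=0$, the update keeps all the $u_j^{\rm old}$, and Fact 1 supplies a key of level above $L-1/4$. If $\phi>0$, at least two indices have $\phi_j>0$. At most one $\theta_j$ is fractional, so one of these two slots equals $u_j^{\rm old}$ or $\hat u_j$. Its score exceeds $L-1/2$.

Second, $L_t(z')\ge L+3/4$ if $|y-q|\le2r$. In that case at most $400r^2J\le D/2$ candidates are farther than $1/10$ from $u_j^{\rm new}$. By Fact 1, at least two of the remaining indices have $b_j=1$. For these, $\phi_j=1$ and $\score_t(\hat u_j)>L+3/4$. Hence $\phi=1$ and the update keeps all candidates.

It follows that $\bar V_{2t}(z')-\bar V_{2t-2}(z)$ is always at most $\beta$, and is at most $0$ when $|y-q|\le2r$. When $|y-q|>2r$, every $k\in I$ satisfies
\[
\psi(\|\hat x-x_{k,t}\|)+\omega_{2t,k}(z)\,\psi(|y-q|)\ge1,
\]
because either $\|\hat x-x_{k,t}\|\ge2r$ or the weight is $1$. The right side of \eqref{eq:stuck} is then at least $\bar V_{2t-2}(z)+\beta$. In both cases \eqref{eq:stuck} fails.
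\end{proof}

\section{Proof of Theorem~\ref{thm:group}}\label{app:group}
Suppose that $\err(\mathcal A)<\alpha/(2C_0)$. Apply Lemma~\ref{lem:compile} to the hard program, and run $\mathcal A$ on the losses $f_k/C_0$. By Markov's inequality, $|\nabla F(\hat w)|\le\alpha$ with probability at least $1/2$.

Choose $\mu=e^{-O(\ell)}$ so small that, across any ball of radius $\mu$, each breakpoint moves by less than $1/(8J)$, and each slot, candidate slot, $\hat x$ and $\xi$ moves by less than $r$ in $\|\cdot\|$.

For $i\in I$, the \emph{neighboring instance} is obtained by setting client $i$'s weights to zero and deleting the term $\psi(\|\hat x-x_{i,t}\|)$ from its potentials. By Lemma~\ref{lem:compile}(a), only $f_i$ changes.

\subsection{What a Query Reveals}
A \emph{lookup} of $u\in[-1,1]^\lambda$ returns the key within distance $1/3$ of $u$, if one exists, together with its stamp and level. By Lemma~\ref{lem:compile}(b), a query to $f_k$ can be answered from the root key, client $k$'s sample if its maps use one, and the following operations.
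\begin{itemize}
\item Lookups of the decoded slots and candidate slots.
\item Views of $g$ near the decoded values of $\xi$, one for each round and decoded state.
\item At most one call $\Next(\kappa,t,h)$ for each round, pointer and decoded state. Here $\kappa$ is the root or the result of a lookup, and
\begin{equation}\label{eq:near}
\|h-x_{k,t}\|\le16r.
\end{equation}
\end{itemize}
For the last item, note that if $b_j>0$ somewhere in the ball, no breakpoint crosses $\zeta_j$ in that ball. So only one pair $(\kappa_j,h^{(j)})$ occurs. The call is needed only if $\omega_{2t,k}$ is nonzero somewhere in the ball. Then $\|\hat x-x_{k,t}\|\le4r$ throughout the ball, and Fact 3 gives \eqref{eq:near}.

After $\mathcal A$ stops, perform the lookups and views for $\hat w$ as well. Define the \emph{output key} as the first key of highest level found in the decoded slots, or the root if none is found. The total number of operations is $O(QTJ)\le e^\ell$.

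By Lemma~\ref{lem:tie}, a decoded output state is tied with probability at most $e^{-\ell}$. For clustered samples, Lemmas~\ref{lem:compile}(c) and~\ref{lem:program} therefore give, with probability at least $0.49$, a decoded state with $\beta(T/2-L_T)\le O(1/\ell)$. Hence
\begin{equation}\label{eq:level}
\Pr[\text{the output key has level at least }T/4]\ge0.49.
\end{equation}

\subsection{Hiding the Test Matrix}
We define an ideal run that never uses $x^*$. It maintains a list of \emph{issued} keys, each with a history $h\in\{0,\pm1\}^{T\times D}$. Initially only a uniform root key is issued, with history zero.

A call to $\Next$ fills row $t$ of the parent's history with the given estimate. If this history is new, it receives a fresh uniform key. Its stamp is $t$, and its level is its number of nonzero rows. Lookups inspect only issued keys. The ideal run returns the history of its output key, or zero if the issued keys are not separated.

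Fix the samples and $x^*$. Couple the real and ideal runs by exposing real indices and keys when they are first issued. Apart from a failure of separation, the runs can differ for two reasons.
\begin{itemize}
\item Two issued histories receive the same index. This has probability $O(e^{2\ell}/e^{5\ell})$.
\item A lookup lies within $1/3$ of a key that has not yet been issued. When lookups inspect only issued keys, each lookup is independent of all unissued keys. By Hoeffding's inequality and a union bound, this has probability $e^{O(\ell)}e^{-\Omega(\lambda)}$.
\end{itemize}
For large $C$, the runs thus agree except with probability $e^{-2\ell}\le N^{-2}$. When they agree, the tag of the real output key equals $\langle x^*,h\rangle$, where $h$ is the returned history.

The same coupling applies to the neighboring instance for client $i$. Its ideal run uses neither $x^*$ nor $x_i$. Denote its returned history by $h^{-i}$.

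\subsection{Fingerprinting}
Draw the entries of $p$ independently from the density proportional to $(1-p^2)^{r^2/4-1}$ on $(-1,1)$. Given $p$, draw all entries of the samples independently, with $\E[x_k\mid p]=p$. For each entry, $\E(x_k-p)^2=r^2/(2+r^2)\le r^2/2$. By Hoeffding's inequality, the samples are clustered around $p$ except with probability $N^2e^{-\Omega(D)}\le e^{-\ell}$.

On this event, \eqref{eq:near} shows that every nonzero row of $h$ satisfies $\|h_t-p_t\|\le17r$, and hence $\langle h_t,p_t\rangle\ge D/2$. Together with \eqref{eq:level} and the coupling, this gives $\E\langle h,p\rangle\ge TD/20$.

Conjugacy of the Beta prior gives
\[
\E\big[p\mid(x_k)_{k\in I}\big]=\frac{\sum_{k\in I}x_k}{|I|+r^2/2}.
\]
Since $h$ depends only on the samples and independent randomness,
\begin{equation}\label{eq:fp}
\sum_{i\in I}\E\langle x_i-p,h\rangle=\frac{r^2}2\,\E\langle p,h\rangle\ge\frac{r^2TD}{40}.
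\end{equation}

Fix $i\in I$. Given $p$ and the samples, draw the entries of $x^*$ independently with mean $(x_i-p)/2$. Put $Z=\langle x^*,h\rangle$ and $Z'=\langle x^*,h^{-i}\rangle$. Then $\E Z=\frac12\E\langle x_i-p,h\rangle$. Given $p$ and the other samples, $x^*$ is uniform and independent of $h^{-i}$. Thus $\E Z'=0$ and $\E|Z'|\le\sqrt{TD}$.

For each fixed choice of the samples, $x^*$, keys, indices and $g$, the output tag is the same function of $\hat w$ on the two neighboring instances. Privacy therefore applies to the real tags. Averaging and using the two couplings, the laws of $Z$ and $Z'$ satisfy the privacy inequality in both directions, with parameters $\epsilon_i$ and $\delta+4N^{-2}\le2/N$. Both variables are bounded by $TD$. Integrating their upper and lower tails gives
\[
\E Z\le e^{\epsilon_i}\E Z'_+-e^{-\epsilon_i}\E Z'_-+\frac{4TD}N\le2\epsilon_i\sqrt{TD}+\frac{4TD}N.
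\]
Summing over $i\in I$ and using \eqref{eq:fp}, we obtain
\[
\frac{r^2TD}{80}\le2\sqrt{TD}\sum_{i\in I}\epsilon_i+4\beta TD.
\]
Since $\beta\le\ell^{-3}$, it follows that $\sum_{i\in I}\epsilon_i=\Omega(\sqrt{TD})=\Omega(\ell^{-3/2}\sqrt{d/\beta})$. For large $\ell$ this contradicts the hypothesis.\qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:rate}}
Write $R=R(\beps)$. Since budgets are at most $1$, we have $RN\ge\min\{N,(dN)^{1/3}\}\ge\ell^3$. Let $I$ consist of the $n=\lfloor RN/\ell^3\rfloor$ clients with the smallest budgets. Then $R/(2\ell^3)\le\beta\le R/\ell^3$.

Taking $j=n-1$ in \eqref{eq:R} shows that $(\sqrt d/(N\epsilon_n))^{2/3}\ge R/2$. Therefore
\[
\sum_{k\in I}\epsilon_k\le\frac{3\beta\sqrt d}{R^{3/2}}\le3\ell^{-9/2}\sqrt{d/\beta}.
\]
Theorem~\ref{thm:group} gives error $\Omega(R/\ell^6)$, which is at least $R/\ell^7$ for large $\ell$.

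For the upper bound, we may assume $R<1/2$. Let $j<N/2$ attain the minimum in \eqref{eq:R}. Apply Lemma~\ref{lem:spider} to clients $j+1,\dots,N$ with budget $\epsilon_{j+1}$, and never query the others. The average gradient of the selected clients differs from $\nabla F$ by at most $2j/N$.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}
A minimizer of $F(w)+|w|/N$ satisfies $|w|\le N$ and $|\nabla F(w)|\le1/N$. The ball of radius $N$ has a $1/N$-net with at most $(3N^2)^d$ points, one of which has gradient norm at most $2/N$. The score $-|\nabla F(w)|$ has sensitivity $2/N$. The exponential mechanism \cite{mt} on this net therefore has expected error $O(d\ln N/(N\epsilon))$.

For the second statement, take any admissible instance and draw $w^*$ uniformly from the sphere of radius $10$. Subtract from every loss the same smooth radial bump of height $12$ and radius $1$, centered at $w^*$. The new global loss is at most $F(0)-2$ at $w^*$ and at least $F(0)-1$ outside the bump. It thus has a minimizer of norm at most $11$. Dividing by an absolute constant $C$ restores admissibility.

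Each fixed point lies in the bump with probability $e^{-\Omega(d)}$. Except with probability $(Q+1)e^{-\Omega(d)}\le N^{-2}$, the algorithm therefore has the same output and the same final gradient as on the original losses divided by $C$. Theorem~\ref{thm:rate}, applied to the algorithm composed with this scaling, finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:mech}}
We use Myerson's payment identity \cite{myerson}; see also \cite{jsam}. Every IC and IR mechanism has expected total payment at least $\E\sum_kv_k\epsilon_k$. If each $\epsilon_k$ is nonincreasing in $c_k$ for fixed other reports, the stated payments attain equality, are truthful in dominant strategies, and are ex post IR.

Our rule minimizes $\eta j/N+\sum_kv_k\epsilon_k$ over a fixed finite set of options. Adding the optimality inequalities for two reports of client $k$ gives $(v_k-v_k')(\epsilon_k-\epsilon_k')\le0$, so the rule is monotone.

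Let $B(\boldsymbol v)$ be the minimum of \eqref{eq:mech}. Since $(\sqrt d/(N\bar\epsilon_j))^{2/3}=j/N$, the upper bound argument for Theorem~\ref{thm:rate} shows that our expected cost is $O(\ln^{1/3}(1/\delta))\,\E B(\boldsymbol v)$.

Now take any budget profile, and put $R=R(\beps)$ and $j=\lceil RN\rceil$. Then $j\in\mathcal J$ and $j/N\le2R$. If $R<1$, equation \eqref{eq:R} shows that at least $N-j$ budgets are at least $\sqrt d/(NR^{3/2})\ge\bar\epsilon_j$. If $R=1$, then $j=N$. Virtual costs are nonnegative, so in both cases
\[
\eta R+\sum_kv_k\epsilon_k\ge B(\boldsymbol v)/2.
\]
By Theorem~\ref{thm:rate} and the payment identity, every feasible mechanism has expected cost at least $\E B(\boldsymbol v)/(2\ell^7)$.\qed

\end{document}
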